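# Metric and Hadamard Well-Setness for Uniformly Continuous Objectives: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk and Penot showed that a minimization problem with finite value on a metric space is metrically well-set if it is well-set in the sense of Hadamard, and conversely if the objective is uniformly continuous around the constraint set. A shorter proof is given under the same hypotheses. One direction changes the objective at a single point. The other separates two fixed sets by a level of the objective. Their compactness criteria for lower semicontinuous objectives are also derived directly from the definitions.

**Key Words.** Well-posedness, Stability of solution sets, Hausdorff semicontinuity.

**AMS Classification.** 90C31, 49K40.

## 1. Introduction

In [3] Bednarczuk and Penot compared the Tykhonov and Hadamard approaches to well-posedness for problems whose solution set may be neither a singleton nor compact. They considered

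$$(\mathrm P_0)\qquad \text{minimize } f_0(x)\quad\text{for } x\in A_0,$$

where $A_0$ is a nonempty subset of a metric space $(X,d)$, the function $f_0:X\to\mathbb R\cup\{\pm\infty\}$ is lower semicontinuous, and $m=\inf f_0(A_0)$ is finite. We keep these assumptions throughout and denote the solution set by $S_0$.

Their main result, Theorem 3.1 of [3], says that stability of $S_0$ under perturbations of the data forces every minimizing sequence to approach $S_0$. It also says that the converse holds when $f_0$ is uniformly continuous around $A_0$. It extends a result of Revalski [9] on problems with a unique solution; see [10] and [7] for related comparisons.

The aim of this note is to simplify the proof. The converse is obtained in [3] by first invoking upper semicontinuity of the optimal value. Each perturbed solution is then moved to a point of $A_0$, a chain of estimates shows that this point is nearly optimal, and the conclusion is carried back. Dolgopolik [6, Theorem 1] moves sequences in the same way to obtain Levitin–Polyak well-posedness. The epigraphical estimates going back to Attouch and Wets (see [11, Proposition 2.2]) likewise pass through approximate solutions of the original problem.

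We work instead with two sets that do not depend on the perturbation: $S_0$, and the set $H$ of feasible points at distance at least $\varepsilon$ from $S_0$. Well-setness is the strict inequality $m<\inf f_0(H)$. This separation survives a small enlargement of both sets and a small change of the objective, and so it keeps perturbed solutions away from $H$. Neither a semicontinuity theorem for the optimal value nor a chain of estimates is needed.

The ingredients have precedents. The strict inequality is the "well-separated extremum" condition used in statistics for a fixed constraint set and a unique optimum [12, Theorem 5.7]. Comparison with a feasible point near $S_0$ underlies Berge's maximum theorem [4]. Lowering a function at a nearly optimal point is a familiar device in the study of generic well-posedness. What is offered here is their combination. The original proof is already short and elementary, so the gain lies in the steps removed. We know of no simpler proof, although our direct comparison is limited to [3], [6], and [11].

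Section 2 gives the definitions and reproves the other result singled out in the introduction of [3], its Theorem 2.5 on compactness. Section 3 proves the main theorem (Theorem 3.1). It uses nothing from Section 2 beyond the notation, Definition 2.1, and the paragraph following that definition.

## 2. Well-Set Problems and Compactness Criteria

For $Y\subset X$ and $\varepsilon>0$ put $B(Y,\varepsilon)=\{x:d(x,Y)<\varepsilon\}$. We use the convention $\inf\emptyset=+\infty$, so that $B(\emptyset,\varepsilon)=\emptyset$. Let $T(r)=\{x\in A_0:f_0(x)\le r\}$.

**Definition 2.1** [3]. The problem $(\mathrm P_0)$ is *metrically well-set*, or *M-well-set*, if each $B(S_0,\varepsilon)$ contains $T(r)$ for some $r>m$. It is *T-well-set* if each open set containing $S_0$ contains $T(r)$ for some $r>m$.

The inclusion $T(r)\subset B(S_0,\varepsilon)$ means that $f_0>r$ on $A_0\setminus B(S_0,\varepsilon)$. Thus $(\mathrm P_0)$ is M-well-set iff

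$$m<\inf f_0\bigl(A_0\setminus B(S_0,\varepsilon)\bigr)\qquad\text{for every }\varepsilon>0. \tag{1}$$

This forces $S_0\neq\emptyset$, since otherwise the right-hand side equals $m$.

In the rest of this section, balls, interiors, and boundaries are taken in $A_0$. For $r>m$ put

$$P(r)=T(r)\setminus\operatorname{int}S_0,\qquad Q(r)=T(r)\setminus S_0 .$$

Such a family of sets is called *precompact* if, for every $\varepsilon>0$, one of its members is covered by finitely many balls of radius $\varepsilon$. Kuratowski's measure $\kappa(Y)$ is the infimum of the $\varepsilon>0$ for which finitely many sets of diameter less than $\varepsilon$ cover $Y$.

**Theorem 2.2** [3, Theorem 2.5]. *Consider the following conditions:*

(a) *The family $(P(r))_{r>m}$ is precompact.*

(b) *The family $(Q(r))_{r>m}$ and the set $\partial S_0$ are precompact.*

(c) *$\kappa(Q(r))\to0$ as $r\downarrow m$, and $\partial S_0$ is precompact.*

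(d) *$(\mathrm P_0)$ is T-well-set and $\partial S_0$ is compact.*

(e) *$(\mathrm P_0)$ is M-well-set and $\partial S_0$ is precompact.*

*Then* (a) ⇔ (b) ⇔ (c) ⇐ (d) ⇒ (e). *If $A_0$ is complete, then* (c) ⇒ (d). *If all open balls, or all closed balls, of $A_0$ are connected, then* (e) ⇒ (a). *Under both hypotheses the five conditions are equivalent.*

Condition (c) is printed in [3] with $S_0$ in place of $\partial S_0$. The example $f_0=0$ on $A_0=\mathbb R$ shows that this is a misprint.

*Proof.* Since $S_0$ is closed in $A_0$, we have $P(r)=Q(r)\cup\partial S_0$, which gives (a) ⇔ (b) ⇔ (c). Since $B(S_0,\varepsilon)$ is open, (d) ⇒ (e).

Assume (d), or assume (e) with connected balls. The open set $U=\operatorname{int}S_0\cup B(\partial S_0,\varepsilon)$ contains $S_0$. In the second case it even contains $B(S_0,\varepsilon)$. Indeed, each point of $B(S_0,\varepsilon)\setminus S_0$ is the center of a connected ball of radius less than $\varepsilon$ that meets $S_0$ and its complement, and hence meets $\partial S_0$. So in both cases $T(r)\subset U$ for some $r>m$. Then $P(r)\subset B(\partial S_0,\varepsilon)$, and finitely many balls of radius $2\varepsilon$ cover this set. This proves (a).

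Finally, assume (a) with $A_0$ complete. The closed precompact set $\partial S_0$ is compact. If an open set $U\supset S_0$ contains no $T(r)$ with $r>m$, choose $x_n\in T(m+1/n)\setminus U$. Each $P(r)$ contains all but finitely many $x_n$, so the sequence is precompact and has a cluster point. That point lies outside $U$, yet it belongs to $S_0$ by lower semicontinuity. This contradiction proves (d). □

The connectedness step is the one in [3, Lemma 2.2], and the last paragraph is Kuratowski's argument [8]. The results on compact filters that [3] quotes from [2] and [5] are not required.

## 3. Equivalence with Hadamard Well-Posedness

A *perturbation* of $(\mathrm P_0)$ consists of sets $F(w)\subset X$ and functions $f_w:X\to\mathbb R\cup\{\pm\infty\}$, indexed by a topological space $W$, with $F(w_0)=A_0$ and $f_{w_0}=f_0$ at a given point $w_0$. Put

$$p(w)=\inf f_w(F(w)),\qquad S(w)=\{x\in F(w):f_w(x)=p(w)\}.$$

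We say *eventually* to mean "for all $w$ in some neighborhood of $w_0$". A multifunction $G$ from $W$ to $X$ is, at $w_0$,

- *u.h.c.* if, for each $\varepsilon>0$, eventually $G(w)\subset B(G(w_0),\varepsilon)$;
- *l.h.c.* if, for each $\varepsilon>0$, eventually $G(w_0)\subset B(G(w),\varepsilon)$;
- *u.s.c.* if each open set containing $G(w_0)$ eventually contains $G(w)$;
- *l.s.c.* if each open set meeting $G(w_0)$ eventually meets $G(w)$.

The family $(f_w)$ *converges uniformly* to $f_0$ if, for each $\eta>0$, eventually $|f_w-f_0|\le\eta$ where $f_0$ is finite, $f_w\ge1/\eta$ where $f_0=+\infty$, and $f_w\le-1/\eta$ where $f_0=-\infty$. Taking $\eta$ small shows that, for $Y\subset X$ and $c\in\mathbb R$, a strict inequality $\sup f_0(Y)<c$ or $c<\inf f_0(Y)$ eventually holds for $f_w$ as well.

The function $f_0$ is *uniformly continuous around $A_0$* if, for each $\delta>0$, there is $\alpha>0$ such that

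$$f_0(a)-\delta\le f_0(x)\le f_0(a)+\delta\qquad\text{whenever } a\in A_0,\ x\in X,\ d(x,a)<\alpha .$$

The three Hadamard notions of [3] each require $S$ to be u.h.c. at $w_0$ for every perturbation in which $(f_w)$ converges uniformly to $f_0$ and $F$ belongs to a given class. The problem is

- *$H_{ms}$-well-set* if this holds whenever $F$ is u.h.c. and l.s.c. at $w_0$;
- *$H_m$-well-set* if it holds whenever $F$ is u.h.c. and l.h.c. at $w_0$;
- *$O_m$-well-set* if it holds whenever $F$ is constant.

**Theorem 3.1** [3, Theorem 3.1]. *For the problem $(\mathrm P_0)$,*

$$H_{ms}\text{-well-set}\ \Rightarrow\ H_m\text{-well-set}\ \Rightarrow\ O_m\text{-well-set}\ \Rightarrow\ M\text{-well-set}.$$

*The four properties are equivalent when $f_0$ is uniformly continuous around $A_0$.*

*Proof.* The first two implications hold because an l.h.c. multifunction is l.s.c., and a constant one is u.h.c. and l.h.c. For $\varepsilon>0$ write $H=A_0\setminus B(S_0,\varepsilon)$.

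$O_m\Rightarrow M$. If (1) fails for some $\varepsilon$, choose $x_n\in H$ with $f_0(x_n)\le m+1/n$. Take $W=\{0,1,\frac12,\frac13,\dots\}\subset\mathbb R$, $w_0=0$, and $F\equiv A_0$. Let $f_{1/n}$ be $f_0$ with its value at $x_n$ replaced by $m$. These functions converge uniformly to $f_0$, and $x_n\in S(1/n)\setminus B(S_0,\varepsilon)$. So $S$ is not u.h.c. at $0$.

$M\Rightarrow H_{ms}$, for $f_0$ uniformly continuous around $A_0$. Let $F$ be u.h.c. and l.s.c. at $w_0$, let $(f_w)$ converge uniformly to $f_0$, and let $\varepsilon>0$. By (1) there is a real $c$ with $m<c<\inf f_0(H)$. As $f_0=m$ on $S_0$, uniform continuity gives $\alpha\in(0,\varepsilon]$ such that

$$\sup f_0\bigl(B(S_0,\alpha)\bigr)<c<\inf f_0\bigl(B(H,\alpha)\bigr). \tag{2}$$

Eventually (2) holds with $f_w$ in place of $f_0$. Since $F$ is l.s.c. and $S_0\ne\emptyset$, eventually $F(w)$ meets $B(S_0,\alpha)$, and so $S(w)$ misses $B(H,\alpha)$. Since $F$ is u.h.c., eventually

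$$S(w)\subset B(A_0,\alpha)\subset B(S_0,2\varepsilon)\cup B(H,\alpha).$$

Hence eventually $S(w)\subset B(S_0,2\varepsilon)$. □

**Remark 3.2.** The proof does not use lower semicontinuity of $f_0$. Lower semicontinuity of $F$ serves only to produce a point of $F(w)$ at which $f_w<c$. Upper semicontinuity of $p$ at $w_0$ also produces such a point, so it may be assumed instead. This gives the variant called $H_{mp}$ in [3], again for $f_0$ uniformly continuous around $A_0$.

**Remark 3.3.** For $O_m\Rightarrow M$, the proof in [3] uses the functions $\max\{f_0,m+w\}$ on $X$, with $w\ge0$. These do not converge to $f_0$ if $f_0$ takes values below $m$ outside $A_0$, as happens for $X=\mathbb R$, $A_0=[0,\infty)$, $f_0(x)=x$. That argument is repaired by truncating only on $A_0$. The one-point change used above needs no such adjustment, and it preserves lower semicontinuity.

When $F$ is u.s.c., the same separation works without enlarging $H$. This yields Theorem 3.2 of [3], whose proof is omitted there, without its hypothesis that $f_0$ be uniformly continuous on bounded sets. We include it to illustrate the method and claim no priority, since topological stability results of this kind are the subject of [1] and [2].

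**Theorem 3.4.** *Let $(\mathrm P_0)$ be M-well-set, with $f_0$ lower semicontinuous on $X$. If $F$ and $p$ are upper semicontinuous at $w_0$ and $(f_w)$ converges uniformly to $f_0$, then $S$ is u.h.c. at $w_0$.*

*Proof.* Given $\varepsilon>0$, use (1) to choose real numbers $c,t$ with $m<c<t<\inf f_0(A_0\setminus B(S_0,\varepsilon))$. The open set $B(S_0,\varepsilon)\cup\{f_0>t\}$ contains $A_0$, so it eventually contains $F(w)$. Eventually we also have $p(w)<c$, and $f_w>c$ on $\{f_0>t\}$. Therefore eventually $S(w)\subset B(S_0,\varepsilon)$. □
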